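# Spurious Limit Points of Penalty Methods for Vector Optimization Problems with Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the efficient sets of penalty problems of order $\alpha$ converge to the closure of the efficient set of a cone constrained vector optimization problem with at least two criteria. We work under continuity, level-compactness and lower boundedness assumptions, without convexity or constraint qualifications, and we let the level of the constraint vary. Convergence holds at almost every level, for all such problems, if and only if the objective space is finite dimensional and the order intervals of the ordering cone satisfy a volume inequality with exponent $1/\alpha$. In dimension $m$, this means $\alpha\le 1/(m-1)$ for polyhedral cones and $\alpha\le 2/m$ for the Lorentz cone. We also characterize the sets of levels on which convergence can fail. They are the null sets of a Hausdorff measure determined by the cone and by $\alpha$, with no such restriction in infinite dimensions. They must in addition be meagre exactly when the constraint violation is measured by a function of the level alone.

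**Key words:** Convergence, Efficiency, Hausdorff measure, Order interval, Penalty method, Vector optimization with cone constraints

## 1. Introduction and Preliminaries

A penalty method is expected to produce solutions that approach those of the constrained problem. In scalar optimization, continuity and compactness guarantee this. In vector optimization they do not, because a limit of efficient points need not be efficient. White [18] observed that several scalar results on penalty functions fail for vector problems.

One remedy is exactness, which has been derived from calmness conditions [10] and from error bounds [19]. Another is to scalarize the penalty problems. With a suitable monotone auxiliary function, the resulting sequences have Pareto optimal limits [9], but this does not describe the whole penalized efficient set. Convergence of efficient sets under perturbation has also been studied under convexity assumptions [13, 14].

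Huang, Yang and Teo [11] analysed the penalty function $f(x)+r\,d_{-K}(g(x))^\alpha e$ without such hypotheses. They showed that efficient points are approached by efficient points of the penalty problems, and that limits of penalized efficient solutions are *weakly* efficient. (The statement of [11, Proposition 2.1] reads "efficient"; their abstract and proof give "weakly efficient".) Between these two results there is room for *spurious* limit points, which lie at a positive distance from the efficient set.

In this paper, we determine when spurious points can occur. They occur even for smooth convex problems satisfying Slater's condition (Example 4.1), so we ask for which right-hand sides of the constraint they are absent. The closest results of this kind that we know are Clarke's almost everywhere calmness theorem for scalar problems [5, Section 6.4] and the genericity of constraint qualifications for smooth or definable data [3, 16].

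Under assumptions (A1)–(A3) below, we prove a necessary and sufficient condition on $\alpha$ and the ordering cone for spurious points to be absent at almost every level in every problem (Theorem 3.3). More precisely, we describe all sets of levels on which a single problem can have spurious points (Theorem 3.2). The answer depends on the shape of the cone and not only on its dimension. For the componentwise order, the guarantee holds for $\alpha=1$ with two objectives, requires $\alpha\le1/2$ with three, and never holds for the quadratic penalty. This convergence is not a consequence of exactness (Remark 4.1).

We now fix the setting. Let $X,Y,Z$ be real normed spaces with $\dim Y\ge2$, and let $\alpha>0$. Let $C\subset Y$ be a pointed closed convex cone with $e\in\operatorname{int}C$, and let $K\ne Z$ be a closed convex cone in $Z$ with $k^0\in\operatorname{int}K$. The induced orders are $\le_C$ and $\le_K$, and $C^*$ is the positive polar cone of $C$. Put
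$$\xi(y)=\min\{t: y\le_C te\},\qquad \eta(z)=\min\{t: z\le_K tk^0\}.$$
These functions are Lipschitz, sublinear and monotone, and $\xi(y+te)=\xi(y)+t$, $\eta(z+tk^0)=\eta(z)+t$.

Write $d(z)$ for the distance from $z$ to $-K$. The function $d$ is sublinear and monotone. If $K$ contains the closed ball of radius $\rho>0$ about $k^0$, then
$$\rho\max\{\eta(z),0\}\le d(z)\le\|k^0\|\max\{\eta(z),0\}.\tag{1}$$

DEFINITION 1.1. The distance $d$ is *aligned* if it is a constant multiple of $\max\{\eta,0\}$.

For a single inequality constraint, $d$ is aligned. For $K=\mathbb R^n_+$ with $n\ge2$ and $k^0=(1,\dots,1)$, it is aligned for the maximum norm but not for the Euclidean norm.

DEFINITION 1.2. A problem with data $X_1\subset X$, $f:X\to Y$, $g:X\to Z$ is *admissible* if the following conditions hold.

(A1) $X_1$ is closed, $g$ is continuous on $X_1$, and $g(x)\in-K$ for some $x\in X_1$. Either $f$ is continuous on $X_1$, or $\dim Y<\infty$ and $\lambda(f)$ is lower semicontinuous on $X_1$ for every $\lambda\in C^*$.

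(A2) With $X_3=\{x\in X_1:\eta(g(x))\le1\}$, the set $\{x\in X_3:\xi(f(x))\le t\}$ is compact for every $t$.

(A3) $\xi(f)+r_0\,d(g)^\alpha$ is bounded below on $X_1$ for some $r_0>0$.

Conditions (A2) and (A3) are those of [11, Theorem 2.1], after rescaling $k^0$. For $u\in\Omega=\{u\in K:\eta(u)<1\}$ and $r>0$, consider
$$(VP_u)\qquad \inf f(x)\quad\text{s.t. } x\in X(u):=\{x\in X_1: g(x)\le_K u\},$$
$$(PVP_{u,r})\qquad \inf_{x\in X_1}F(x,r,u):=f(x)+r\,d(g(x)-u)^\alpha e.$$
A point $y$ of a set $Y_1\subset Y$ is efficient if $Y_1\cap(y-C)=\{y\}$. Let $E(u)$ and $E_r(u)$ be the sets of efficient points of $f(X(u))$ and $F(X_1,r,u)$. Put $U(u)=f(X(u))+C$. Limits of sets are taken in the sense of Painlevé–Kuratowski, for the norm of $Y$.

DEFINITION 1.3. A *spurious point* at $u$ is a point of $\limsup_{r\to\infty}E_r(u)$ outside $\operatorname{cl}E(u)$. If one exists, $u$ is *exceptional*. The set of *exceptional levels* is
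$$\Sigma=\{\theta\in[0,1):\theta k^0\text{ is exceptional}\}.$$

Suppose now that $\dim Y=m<\infty$. Fix $\ell\in\operatorname{int}C^*$ with $\ell(e)=1$, and put $H=\ker\ell$. Volume in $Y=H\oplus\mathbb Re$ is the product of Lebesgue measures on the two factors. With $[a,b]_C=\{y:a\le_Cy\le_Cb\}$ and $D=\{c\in\partial C:\ell(c)=1\}$, define
$$v(\epsilon)=\min_{c\in D}\operatorname{vol}[0,c+\epsilon e]_C,\qquad \omega(h)=v(h^\alpha)\qquad(\epsilon,h>0).$$
The minimum is attained because $\operatorname{vol}[0,y]_C$ is continuous on $\operatorname{int}C$. Changing $e$ or $\ell$ changes $v$ only by a bounded factor.

A set $S\subset\mathbb R$ is *$\omega$-null* if it can be covered by sequences of intervals $I_j$ with $\sum_j\omega(|I_j|)$ arbitrarily small. The decisive condition is
$$\liminf_{\epsilon\downarrow0}\ \epsilon^{-1/\alpha}v(\epsilon)>0.\tag{V}$$
If (V) holds, every $\omega$-null set is Lebesgue null. If (V) fails, then $\liminf_{h\downarrow0}\omega(h)/h=0$, and $[0,1)$ itself is $\omega$-null.

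PROPOSITION 1.1. *The function $v$ is positive and nondecreasing. For real $R\ge1$ and integer $N\ge1$,*
$$v(R\epsilon)\le R^mv(\epsilon),\qquad v(N\epsilon)\ge Nv(\epsilon).\tag{2}$$
*There are $b_1,b_2>0$ such that*
$$b_1\epsilon^{m-1}\le v(\epsilon)\le b_2\epsilon^{m/2}\qquad(0<\epsilon\le1).\tag{3}$$

*Proof.* Positivity and monotonicity are clear. The first inequality in (2) follows from $c+R\epsilon e\le_CR(c+\epsilon e)$. For the second, take $\lambda\in C^*$ with $\lambda(c)=0$ and $\lambda(e)=1$. The translates $i\epsilon e+[0,c+\epsilon e]_C$, $0\le i<N$, lie in $[0,c+N\epsilon e]_C$, and $\lambda$ separates their interiors.

The lower bound in (3) follows from $[0,c+\epsilon e]_C\supset\{tc:0\le t\le1\}+\epsilon[0,e]_C$. For the upper bound, give $H$ a Euclidean norm and choose $c=e+w_0\in D$ with $|w_0|$ maximal. Then $C$ lies in the Lorentz cone $L=\{se+w:|w|\le s|w_0|\}$. By Lorentz invariance and homogeneity, $\operatorname{vol}[0,c+\epsilon e]_L$ is a constant multiple of $((1+\epsilon)^2-1)^{m/2}$. □

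## 2. Convergence Analysis via Volumes of Order Intervals

In this section the problem is admissible, and we show that $\Sigma$ is small.

We use the following existence result [6], in the form given in [11, Lemma 2.1]. If $\lambda(h)$ is lower semicontinuous on $X_2$ for all $\lambda\in C^*$, and $\{x\in X_2:h(x)\le_Cy\}$ is nonempty and compact, then $h(X_2)$ has an efficient point $\le_Cy$. In particular, $U(u)=E(u)+C$.

Part (iii) of the next lemma is essentially contained in [11, Section 2].

LEMMA 2.1. *Let $u\in\Omega$.*

(i) *If $x_n\in X_3$ and $\xi(f(x_n))$ is bounded above, then along a subsequence $x_n\to x$ and $f(x_n)\to y$ with $f(x)\le_Cy$. In particular, $U(u)$ is closed.*

(ii) *If $x_n\in X_1$, $r_n\to\infty$ and $\xi(F(x_n,r_n,u))$ is bounded above, then $r_nd(g(x_n)-u)^\alpha$ is bounded and $x_n\in X_3$ for large $n$. Every cluster point of $\{x_n\}$ lies in $X(u)$.*

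(iii) $\operatorname{cl}E(u)\subset\liminf_{r\to\infty}E_r(u)$. *Hence $E_r(u)\to\operatorname{cl}E(u)$ if and only if $u$ is not exceptional.*

*Proof.* (i) By (A2) we may assume $x_n\to x$. The case of continuous $f$ is clear. In the other case, $\lambda(f(x_n))$ is bounded for each $\lambda\in C^*$, and $C^*$ spans $Y^*$. So $\{f(x_n)\}$ has a cluster point $y$, and $\lambda(f(x))\le\lambda(y)$ for all $\lambda\in C^*$.

(ii) Put $d_n=d(g(x_n)-u)$. Since $d(g(x_n))^\alpha\le2^\alpha(d_n^\alpha+\|u\|^\alpha)$, (A3) shows that $(r_n-2^\alpha r_0)d_n^\alpha$ is bounded above. Thus $r_nd_n^\alpha$ is bounded and $d_n\to0$. By (1), $\eta(g(x_n))\le\eta(u)+d_n/\rho<1$ for large $n$.

(iii) Let $\bar y\in E(u)$. The closed set $\{x\in X_1:F(x,r,u)\le_C\bar y\}$ is nonempty. For large $r$ it lies in $X_3$ by (ii), so it is compact. Hence there is $y_r\in E_r(u)$ with $y_r\le_C\bar y$. By (i) and (ii), every sequence $r_n\to\infty$ has a subsequence along which $y_{r_n}$ converges to a point of $U(u)\cap(\bar y-C)=\{\bar y\}$. Finally, lower limits are closed. □

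LEMMA 2.2. *Let $y$ be a spurious point at $u\in\Omega$. There are positive numbers $h_n\to0$, $\epsilon_n\to0$ and points $x_n\in X(u+h_nk^0)$ such that*
$$f(x_n)\to y,\qquad \epsilon_n/h_n^\alpha\to\infty,\qquad f(x_n)+\epsilon_ne\notin U(u)+\operatorname{int}C.$$
*If $d$ is aligned, then also $f(x_n)\in E(u+h_nk^0)$.*

*Proof.* Take $r_n\to\infty$ and $y_n=F(x_n,r_n,u)\in E_{r_n}(u)$ with $y_n\to y$. If $x_n\in X(u)$, then $y_n\in E(u)$. So we may assume $x_n\notin X(u)$ for all $n$. Put
$$h_n=\eta(g(x_n)-u)>0,\qquad \epsilon_n=r_nd(g(x_n)-u)^\alpha\ge r_n(\rho h_n)^\alpha.$$
Since $F=f$ on $X(u)$, we have $y_n\notin U(u)+\operatorname{int}C$.

By Lemma 2.1, $h_n\to0$, and along a subsequence $\epsilon_n\to\epsilon$ and $y-\epsilon e\in U(u)$. If $\epsilon>0$, then $y_n\in U(u)+\operatorname{int}C$ for large $n$. Hence $\epsilon=0$.

If $d$ is aligned, every $x\in X(u+h_nk^0)$ has a penalty at most that of $x_n$. Efficiency of $y_n$ then gives $f(x_n)\in E(u+h_nk^0)$. □

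The set $f(X_3)$ is separable, by (A1) and (A2). Let $\mathcal B$ be the family of open balls with rational radii and centres in a countable dense subset of $f(X_3)$. For $B\in\mathcal B$, put
$$T_B=\{u\in\Omega:E(u)\cap B=\emptyset\}.$$
If $y$ is spurious at $u$, then $y\in B$ and $u\in T_B$ for some $B\in\mathcal B$.

Like Clarke's theorem, the next result rests on the growth of a monotone function. Ours is built from the dominated volume, known as the hypervolume indicator [20]. The key step is to extend it from $T_B$ by an infimum. This forces the order intervals that enter the estimate to be long.

THEOREM 2.1. *Let $\dim Y=m<\infty$.*

(i) *$\Sigma$ is $\omega$-null.*

(ii) *If* (V) *holds and $\dim Z<\infty$, then almost every $u\in\Omega$ is not exceptional.*

*Proof.* For $B\in\mathcal B$, put $\hat B=B-\{c\in C:\ell(c)\le2\}$ and $V(u)=\operatorname{vol}(U(u)\cap\hat B)$. For $u\in Z$, define
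$$\Psi_B(u)=\inf\{V(u'):u'\in T_B,\ u\le_Ku'\},$$
with the value $1+\operatorname{vol}\hat B$ if there is no such $u'$. The function $\Psi_B$ is bounded and $K$-monotone. It equals $V$ on $T_B$, because $V$ is $K$-monotone. We claim that
$$\limsup_{h\downarrow0}\frac{\Psi_B(u+hk^0)-\Psi_B(u)}{\omega(h)}=\infty\tag{4}$$
whenever $u\in T_B$ has a spurious point $y\in B$.

Take the sequences of Lemma 2.2 and put $y_n=f(x_n)+\epsilon_ne$. There is $\sigma\in(0,1]$ such that, for large $n$, we have $y_n\in B$, $\epsilon_n\le1$, and
$$\ell(f(x_n)-z)\ge2\sigma\quad\text{whenever } z\notin B,\ z\le_Cf(x_n).$$
Fix such an $n$, and let $u'\in T_B$ satisfy $u+h_nk^0\le_Ku'$. Then $x_n\in X(u')$, so some $z\in E(u')$ satisfies $z\le_Cf(x_n)$. Since $u'\in T_B$, this $z$ lies outside $B$.

As $m\ge2$, every element of $C$ is a sum of two elements of $\partial C$. Hence $\sigma c\le_Cf(x_n)-z$ for some $c\in D$. It follows that
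$$[\,y_n-\sigma(c+\epsilon_ne),\ y_n\,]_C\subset U(u')\cap\hat B.$$
The interior of this order interval misses $U(u)$, because $y_n\notin U(u)+\operatorname{int}C$. Thus $V(u')-V(u)\ge\sigma^mv(\epsilon_n)$. Taking the infimum over $u'$ and using (2), we obtain
$$\Psi_B(u+h_nk^0)-\Psi_B(u)\ge\min\{1,\ \sigma^m\lfloor\epsilon_n/h_n^\alpha\rfloor\,\omega(h_n)\}.$$
Since $\omega(h_n)\to0$, this proves (4).

(i) Put $\psi(\theta)=\Psi_B(\theta k^0)$ and fix $M>0$. Each $\theta$ for which (4) holds at $\theta k^0$ is the left end of an interval $[\theta,\theta+h]$, $h\le1$, on which $\psi$ increases by more than $M\omega(h)$. By the $5r$-covering lemma, countably many disjoint such intervals $I_j$ can be chosen whose fivefold enlargements cover all these $\theta$. By (2),
$$\sum_j\omega(5|I_j|)\le5^{\alpha m}\sum_j\omega(|I_j|)\le5^{\alpha m}(1+\operatorname{vol}\hat B)/M.$$
Let $M\to\infty$ and take the union over $B\in\mathcal B$.

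(ii) The boundary of a sublevel set of $\Psi_B$ meets each line parallel to $k^0$ in at most one point. So $\Psi_B$ is Lebesgue measurable. By (V), (4) and monotonicity, each exceptional $u$ satisfies
$$\limsup_{n\to\infty}2^n\big(\Psi_B(u+2^{-n}k^0)-\Psi_B(u)\big)=\infty$$
for some $B$. This condition defines a measurable set. It is null on each line parallel to $k^0$, since monotone functions are differentiable almost everywhere. Fubini's theorem completes the proof. □

The following result holds in every dimension. Its proof is a variant of Fort's argument on semicontinuous maps [8].

THEOREM 2.2. *If $d$ is aligned, then $\Sigma$ is meagre.*

*Proof.* For $B\in\mathcal B$, let $P_B=\{\theta\in[0,1):\theta k^0\notin T_B\}$, and let $G_B$ be its interior in $\mathbb R$.

Let $\theta\in P_B$ and $\bar y\in E(\theta k^0)\cap B$. For any $\theta_n\downarrow\theta$, there are $y_n\in E(\theta_nk^0)$ with $y_n\le_C\bar y$. By Lemma 2.1(i), a subsequence converges to a point of $U(\theta k^0)\cap(\bar y-C)=\{\bar y\}$. Hence $P_B$ contains a right neighbourhood of $\theta$. Therefore $P_B\subset\operatorname{cl}G_B$.

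Now let $\theta\in\Sigma$, and choose $B$ containing a spurious point with $\theta k^0\in T_B$. Then $\theta\notin G_B$. By Lemma 2.2, $\theta+h_n\in P_B$ for large $n$. So $\theta$ belongs to the nowhere dense set $\operatorname{cl}G_B\setminus G_B$. □

*Remark 2.1.* Suppose that $f$ is continuous and $u$ is not exceptional. If $x_n$ is an efficient solution of $(PVP_{u,r_n})$, $r_n\to\infty$ and $x_n\to\bar x$, then $f(\bar x)\in\operatorname{cl}E(u)$. Indeed, the penalty at $x_n$ is at most $\xi(f(x)-f(x_n))$ for every $x\in X(u)$. So it is bounded, and $\bar x\in X(u)$. Taking $x=\bar x$ shows that the penalty tends to zero.

## 3. Characterization of the Exceptional Levels

In this section, we show that Theorems 2.1(i) and 2.2 give all the restrictions on the size of $\Sigma$. In Subsections 3.1 and 3.2, $\dim Y=m<\infty$.

### 3.1. PLACEMENT OF ORDER INTERVALS

We need to place order intervals of different shapes in a bounded region, in a prescribed order, so that no top vertex is strictly dominated by an earlier bottom vertex. We show that a small total volume is sufficient.

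The first lemma is a conic form of the classical comparison between minimal caps and Macbeath regions [1, 7]. Its proof uses the characteristic function of the cone [17].

LEMMA 3.1. *For each $y\in\operatorname{int}C$, there is $\lambda\in\operatorname{int}C^*$ such that $P=\{c\in C:\lambda(c)\le\lambda(y)\}$ satisfies*
$$\operatorname{vol}P\le(2m)^m\operatorname{vol}[0,y]_C.$$

*Proof.* The function $\lambda\mapsto\int_C\exp(-\lambda(c))\,dc$ is lower semicontinuous on $C^*$, infinite on $\partial C^*$, and smooth on $\operatorname{int}C^*$. It therefore attains its minimum over the compact set $\{\lambda\in C^*:\lambda(y)=1\}$ at some $\lambda\in\operatorname{int}C^*$. By the multiplier rule,
$$\int_Cc\exp(-\lambda(c))\,dc=(m+1)!\int_Pc\,dc$$
is a multiple of $y$. Thus the centroid of $P$ is $\bar c=ty$, where $t=\lambda(\bar c)\in(0,1]$.

Minkowski's theorem on the centroid [4] states that $P':=\bar c+(\bar c-P)/m\subset P$. By convexity, $2\bar c-P'\subset P$ as well. Hence $P'\subset[0,2\bar c]_C\subset[0,2y]_C$, and we compare volumes. □

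LEMMA 3.2. *There is a constant $\Gamma>0$ with the following property. Let $Q$ be a closed ball of radius one in $H$, with any centre. Let $J\subset\{1,2,\dots\}$ be infinite, and let $t_j\in\mathbb R$, $y_j\in\operatorname{int}C$ for $j\in J$. Put*
$$\gamma_n=\Gamma\Big(\sum_{j\in J,\ j>n}\operatorname{vol}[0,y_j]_C\Big)^{1/m},$$
*and assume $\gamma_0\le1/4$. Then there are $w_j\in Q$ and $s_j\in[-1/4,0]$ such that the points $a_j=w_j+s_je-y_j$ satisfy, for $i,j\in J$, $n\ge0$ and $w\in Q$,*
$$\xi(a_i-w_j)\ge s_j\quad\text{if } t_i<t_j,\tag{5}$$
$$\min\big(\{0\}\cup\{\xi(a_i-w):i\in J,\ i\le n,\ t_i\le t_j\}\big)\le\xi(a_j-w)+\gamma_n.\tag{6}$$
*In particular, $\xi(a_j-w)\ge-1/4$ on $Q$.*

*Proof.* Let $L$ be a Lipschitz constant of $\xi$. Suppose that a $2L$-Lipschitz function $\psi\ge0$ on $Q$ exceeds $\gamma\in(0,1]$ somewhere. Then it exceeds $\gamma/2$ on a subset of $Q$ whose measure is at least a fixed multiple of $\gamma^{m-1}$. We can therefore choose $\Gamma$ so that, for all such $\psi$ and $\gamma$,
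$$\int_Q\psi\le(2m)^m(\gamma/\Gamma)^m\quad\Longrightarrow\quad\psi\le\gamma\ \text{ on }Q.\tag{7}$$
Let $\lambda_j$ be given by Lemma 3.1 for $y_j$.

Fix $N$, and process the indices $j\in J$, $j\le N$, in an order in which $t_j$ is nondecreasing. Start with $\phi=0$ on $Q$. At step $j$, choose $w_j$ to maximize $\lambda_j(w+\phi(w)e)$ over $Q$. Put $s_j=\phi(w_j)$ and $a_j=w_j+s_je-y_j$. Then replace $\phi$ by $\min\{\phi,\xi(a_j-\cdot)\}$. This gives (5) for $i,j\le N$.

Step $j$ lowers $\int_Q\phi$ by the volume of
$$\{w+se:w\in Q,\ \xi(a_j-w)\le s\le\phi(w)\},$$
where $\phi$ is the function before the step. Each point $y$ of this set satisfies $a_j\le_Cy$. By the choice of $w_j$, it also satisfies $\lambda_j(y-a_j)\le\lambda_j(y_j)$. By Lemma 3.1, the decrease is at most $(2m)^m\operatorname{vol}[0,y_j]_C$.

For $n\le N$, let $\phi_n$ start from $0$ and receive the same updates, but only at the steps $i\le n$. Then $\phi_n\ge\phi$ throughout. A step $i\le n$ does not increase $\phi_n-\phi$. A step $i>n$ increases its integral by at most $(2m)^m\operatorname{vol}[0,y_i]_C$. By (7), $\phi_n-\phi\le\gamma_n$ at every stage.

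The case $n=0$ gives $s_j\ge-1/4$. Immediately after step $j$, the left side of (6) is at most $\phi_n(w)$, and $\phi(w)\le\xi(a_j-w)$. So (6) holds for $j,n\le N$.

Each instance of (5) or (6) is a closed condition on finitely many pairs $(w_i,s_i)\in Q\times[-1/4,0]$. A diagonal subsequence as $N\to\infty$ completes the proof. □

### 3.2. PROBLEMS WITH PRESCRIBED EXCEPTIONAL LEVELS

For $u\in\Omega$, put $\tau(u)=-\eta(-u)\in[0,1)$. Then $tk^0\le_Ku$ if and only if $t\le\tau(u)$. In particular, $\tau(\theta k^0)=\theta$.

THEOREM 3.1. *Let $S\subset[0,1)$ be $\omega$-null.*

(i) *If $S$ is meagre, there is an admissible problem for which every $u\in\Omega$ with $\tau(u)\in S$ is exceptional.*

(ii) *If $d$ is not aligned, there is an admissible problem with $S\subset\Sigma$.*

*In both cases, $f$ and $g$ are linear and $X_1$ is a compact subset of a finite dimensional space. At the stated right-hand sides, every sequence $r_n\to\infty$ has a subsequence that produces a spurious point.*

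*Proof.* In case (i), put $k^1=k^0$, and cover $S$ by an increasing sequence of closed nowhere dense sets $N_j$.

In case (ii), there is $z$ with $\eta(z)=1$ and $d(z)\ne d(k^0)$. Put $k^1=k^0-z$. Then $k^1\in K$ and $\eta(-k^1)=0$. By monotonicity, $d(k^0-k^1)<d(k^0)$.

Throughout, $\theta\in S$. In case (i), $u$ is any point of $\Omega$ with $\tau(u)=\theta$. In case (ii), $u=\theta k^0$. There is $\zeta>0$ such that
$$d(tk^0-\delta k^1-u)^\alpha\le(1-\zeta\delta)\,d(tk^0-u)^\alpha\qquad(\theta<t\le2,\ 0\le\delta\le1).\tag{8}$$
Indeed, $\chi(s)=d(tk^0-sk^1-u)$ is convex and nonincreasing, so $\chi(2)\le\chi(t-\theta)\le\varrho\chi(0)$. Here $\varrho=0$ in case (i), and $\varrho=d(k^0-k^1)/d(k^0)<1$ in case (ii). By convexity, (8) holds with $\zeta=\min\{1,\alpha\}(1-\varrho)/2$.

*Step 1. Choice of the order intervals.* For each integer $q\ge1$, cover $S$ by a sequence of nondegenerate intervals $I\subset[0,1]$ with $\sum\omega(|I|)\le2^{-q}(4q\Gamma)^{-m}$. List the intervals of all these covers as $I_1,I_2,\dots$. Put $\epsilon_j=q|I_j|^\alpha$ if $I_j$ comes from the $q$th cover. By (2),
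$$\sum_jv(\epsilon_j)\le(4\Gamma)^{-m},\qquad \sup\{\epsilon_j/|I_j|^\alpha:\theta\in I_j\}=\infty.\tag{9}$$
In particular, the $\epsilon_j$ are bounded. Choose $c_j\in D$ attaining $v(\epsilon_j)$, and put $y_j=c_j+\epsilon_je$.

Choose $t_j\in(\sup I_j,\ \sup I_j+|I_j|)$ and $\delta_j\in(0,1/j)$. In case (i), choose them so that
$$[t_j-\delta_j,t_j]\cap N_j=\emptyset.\tag{10}$$

Put $\Delta_n=\min_{j\le n}\delta_j$. Choose integers $0=n_0<n_1<\cdots$ such that
$$\Gamma\Big(\sum_{j>n_{q+1}}v(\epsilon_j)\Big)^{1/m}\le\Delta_{n_q}/q\qquad(q\ge1).$$
Let $J_0$ and $J_1$ be the unions of the blocks $\{j:n_{q-1}<j\le n_q\}$ with $q$ even and odd, respectively. (A similar splitting of null sets is used in [2].) For each of these two index sets, the numbers $\gamma_n$ of Lemma 3.2 satisfy
$$\gamma_0\le1/4,\qquad \liminf_{n\to\infty}\gamma_n/\Delta_n=0.\tag{11}$$

Apply Lemma 3.2 to $J_0$ and $J_1$, with balls $Q_0$ and $Q_1$. The resulting points $a_j$ are bounded, and $\ell(a_j)\le-1$. The function $\xi$ is positive on $H\setminus\{0\}$, and the $y_j$ are bounded. So we can take the two balls far enough apart that
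$$\xi(a_i-w)\ge0\qquad(i\in J_\nu,\ w\in Q_{1-\nu},\ \nu=0,1).\tag{12}$$

*Step 2. The problem.* Put $\beta_j=-\frac12+\frac1{4j}$ and
$$M_j=\{b\in a_j+C:\ell(b)=\beta_j\},\qquad A=\operatorname{cl}\{(a_j,t_jk^0):j\ge1\}.$$
Let $X=Y\times\operatorname{span}\{k^0,k^1\}$, let $f$ and $g$ be the two projections, and set
$$X_1=\operatorname{cl}\Big(\{(0,0)\}\cup A\cup\bigcup_jM_j\times\{t_jk^0-\delta_jk^1\}\Big).$$
The set $X_1$ is compact, so the problem is admissible. We have $\ell(f)\le-1$ on $A$ and $\ell(f)\ge-1/2$ on $X_1\setminus A$.

We claim that
$$\ell(y)\ne-1/2\quad\text{for all } y\in\operatorname{cl}E(u).\tag{13}$$
A point $(b,z)$ added by the outer closure is a limit of points whose indices $j$ tend to infinity. Since $\delta_j\to0$, there is $(a,z)\in A$ with $a\le_Cb$ and $a\ne b$. So $(b,z)$ is not an efficient solution.

A point of $M_j\times\{t_jk^0-\delta_jk^1\}$ can be an efficient solution only if it is feasible while $(a_j,t_jk^0)$ is not. In case (i), this requires $\theta\in[t_j-\delta_j,t_j]$, which by (10) holds for only finitely many $j$. In case (ii), it is impossible, because $\eta(t_jk^0-\delta_jk^1)=t_j$.

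Thus the values of $\ell$ on $E(u)$ lie in the union of $(-\infty,-1]$, $\{0\}$ and finitely many of the $\beta_j$. This proves (13).

*Step 3. Improving on all penalized values of $A$.* Fix $r>0$, and put
$$p_i=r\,d(t_ik^0-u)^\alpha,\qquad p_i'=r\,d(t_ik^0-\delta_ik^1-u)^\alpha.$$
If $\theta\in I_j$, then $0<t_j-\theta\le2|I_j|$, so $0<p_j\le r(2\|k^0\||I_j|)^\alpha$. By (9), we can fix $j$ with $\theta\in I_j$ and $p_j<\epsilon_j$. Let $j\in J_\nu$, put $w=w_j$, and define
$$\mu=\inf_i\{\xi(a_i-w)+p_i\}=\min_{x\in A}\xi(F(x,r,u)-w).$$
Since $\xi(a_j-w)=s_j-\epsilon_j$, we have $\mu<s_j\le0$.

By (11), choose $n$ such that the number $\gamma_n$ associated with $J_\nu$ satisfies
$$2\gamma_n<\min\{s_j-\mu,\ \zeta p_j\Delta_n\}.$$
Take $i'$ with $\xi(a_{i'}-w)+p_{i'}<\mu+\gamma_n$. Then $\xi(a_{i'}-w)+\gamma_n<0$, so $i'\in J_\nu$ by (12). By (6), there is $i\in J_\nu$ with $i\le n$, $t_i\le t_{i'}$ and $\xi(a_i-w)\le\xi(a_{i'}-w)+\gamma_n$. As $p_i\le p_{i'}$, we get
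$$\xi(a_i-w)+p_i<\mu+2\gamma_n<s_j.\tag{14}$$

By (5) and (14), $t_i\ge t_j>\theta$, and hence $p_i\ge p_j$. Now (8) gives $p_i-p_i'\ge\zeta\Delta_np_j>2\gamma_n$. Consequently,
$$\xi(a_i-w)+p_i'<\mu.\tag{15}$$
Since $\xi(a_i-w)\ge-1/4$, (14) also gives $p_i<1/4$.

*Step 4. The spurious point.* The point $w'=w+\xi(a_i-w)e$ satisfies $a_i\le_Cw'$ and $\ell(w')\ge-1/4$. So the segment from $a_i$ to $w'$ contains some $b\in M_i$, and $b\le_Cw'$. The point $b+p_i'e$ is a penalized value. Choose $y_r\in E_r(u)$ with $y_r\le_Cb+p_i'e$.

By (15), $\xi(y_r-w)<\mu$. Thus $y_r$ is not the penalized value of a point of $A$. It follows that
$$-1/2\le\ell(y_r)\le\beta_i+p_i'.\tag{16}$$

Now let $r\to\infty$ along any sequence; the objects $i$, $w$ and $\mu$ depend on $r$. From $t_i>\theta$ and $p_i<1/4$, we get $t_i\to\theta$. Hence $i\to\infty$ and $\beta_i\to-1/2$. Along a subsequence, $a_i\to a$. The point $(a,\theta k^0)$ lies in $A$ and has zero penalty, so $\mu\le\xi(a-w)$. By (15),
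$$0\le p_i'<\xi(a-w)-\xi(a_i-w)\le\xi(a-a_i)\to0.$$
By (16) and the compactness of $X_1$, the points $y_r$ have a cluster point $y$ with $\ell(y)=-1/2$. By (13), $y$ is spurious. □

### 3.3. NECESSARY AND SUFFICIENT CONDITIONS

We can now state the main results. The data $Y,C,e,Z,K,k^0,\alpha$ are fixed, while $X,X_1,f,g$ vary. The space $Y$ may be infinite dimensional.

THEOREM 3.2. *A set $S\subset[0,1)$ is contained in the set of exceptional levels of some admissible problem if and only if both of the following conditions hold:*

(a) *if $\dim Y<\infty$, then $S$ is $\omega$-null;*

(b) *if $d$ is aligned, then $S$ is meagre.*

*Proof.* Necessity follows from Theorems 2.1 and 2.2. If $\dim Y<\infty$, sufficiency follows from Theorem 3.1.

If $\dim Y=\infty$, take a subspace $Y_0\ni e$ of finite dimension $m>\max\{1,2/\alpha\}$, ordered by $C\cap Y_0$. By (3), condition (V) fails for this cone, so $S$ is null for the corresponding function $\omega$. Apply Theorem 3.1 in $Y_0$. The sets $E(u)$ and $E_r(u)$ are unchanged when $f$ is regarded as a map into $Y$. □

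THEOREM 3.3. *The following statements are equivalent.*

(i) *For every admissible problem, $E_r(\theta k^0)\to\operatorname{cl}E(\theta k^0)$ as $r\to\infty$ for almost every $\theta\in[0,1)$.*

(ii) *$\dim Y<\infty$ and* (V) *holds.*

*If $\dim Z<\infty$, they are also equivalent to:*

(iii) *For every admissible problem, $E_r(u)\to\operatorname{cl}E(u)$ for almost every $u\in\Omega$.*

*If* (ii) *fails, there is a problem with linear $f,g$ and compact $X_1$ for which almost every level is exceptional. When $\dim Z<\infty$, almost every $u\in\Omega$ is exceptional for the same problem.*

*Proof.* By Lemma 2.1(iii) and Theorem 2.1, (ii) implies (i), and implies (iii) when $\dim Z<\infty$.

Suppose that (ii) fails. Passing to a subspace $Y_0$ as above if necessary, we may assume that $\dim Y<\infty$ and that $[0,1)$ is $\omega$-null. Apply Theorem 3.1(i) to a meagre $F_\sigma$ set $S\subset[0,1)$ of full measure. This gives the assertion about levels. Since $\tau(u+tk^0)=\tau(u)+t$, the assertion about $u$ follows from Fubini's theorem. □

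## 4. Critical Orders for Particular Cones

In this section, we evaluate condition (V). We write $v(\epsilon)\asymp\epsilon^\kappa$ if $v(\epsilon)/\epsilon^\kappa$ stays between two positive constants on $(0,1]$.

PROPOSITION 4.1. *For each of the following cones, $v(\epsilon)\asymp\epsilon^\kappa$.*

| Ordering cone | $\kappa$ |
|---|---|
| (a) Any solid pointed polyhedral cone in $\mathbb R^m$ | $m-1$ |
| (b) $\{(s,w)\in\mathbb R\times\mathbb R^{m-1}:\lVert w\rVert_p\le s\}$, $1\le p<\infty$ | $1+(m-2)/\min\{p,2\}$ |
| (c) Positive semidefinite symmetric $n\times n$ matrices, $n\ge2$ | $(n^2-1)/2$ |

*Proof.* (a) Take $c\in D$ on an extreme ray. There are $m-1$ linearly independent $\lambda_i\in C^*$ that vanish at $c$. On $[0,c+\epsilon e]_C$ we have $0\le\lambda_i\le\epsilon\lambda_i(e)$ and $0\le\ell\le2$. This gives the upper bound, and (3) gives the lower bound.

(b) Take $e=(1,0)$ and $\ell(s,w)=s$, and put $\bar p=\min\{p,2\}$. Let $c=(1,w)\in D$, and let $T$ be the kernel of a norming functional of $w$. The modulus of smoothness of $\ell_p$ has power type $\bar p$ [12, Section 1.e]. Hence
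$$\|w+x\|_p\le1+M\|x\|_p^{\bar p}\qquad(x\in T),$$
with $M$ independent of $w$. It follows that $[0,c+\epsilon e]_C$ contains all points $tc+(s,x)$ with
$$\tfrac14\le t\le\tfrac34,\qquad \tfrac\epsilon4\le s\le\tfrac{3\epsilon}4,\qquad x\in T,\quad\|x\|_p^{\bar p}\le\frac{\epsilon}{16M}.$$
Since $w$ has distance one from $T$, this gives the lower bound uniformly in $c$.

For $p\ge2$, the upper bound is (3). For $p<2$, take $c=(1,1,0,\dots,0)$. Every $(s,w)\in[0,c+\epsilon e]_C$ satisfies
$$0\le s\le2,\qquad 0\le s-w_1\le\epsilon,\qquad \sum_{i\ge2}|w_i|^p\le s^p-|w_1|^p\le p2^{p-1}\epsilon.$$
This gives the upper bound.

(c) Take $e=I/n$ and $\ell=\operatorname{tr}$. For positive definite $y$, we have $[0,y]_C=y^{1/2}[0,I]_C\,y^{1/2}$. Its volume is a constant multiple of $(\det y)^{(n+1)/2}$. For $c\in D$, we have $\det(c+\epsilon e)\ge n^{-n}\epsilon^{n-1}$, and this order is attained when $c$ has rank one. □

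COROLLARY 4.1. *Suppose that $\dim Y<\infty$ and $v(\epsilon)\asymp\epsilon^\kappa$. The efficient sets converge at almost every level for every admissible problem if and only if $\alpha\le1/\kappa$. The largest Hausdorff dimension of $\Sigma$ over all admissible problems is $\min\{1,\alpha\kappa\}$.*

*Proof.* The first assertion is Theorem 3.3. The $\omega$-null sets are the null sets of $\alpha\kappa$-dimensional Hausdorff measure, so Theorem 2.1 gives the upper bound on the dimension. To attain it, apply Theorem 3.2 to a countable union of Cantor sets whose dimensions increase strictly to $\min\{1,\alpha\kappa\}$. □

By (3), for any cone of finite dimension $m$, the guarantee holds when $\alpha\le1/(m-1)$ and fails when $\alpha>2/m$. The cones in (b) realize every threshold between these two values.

The sets $X_1$ in Theorem 3.1 are not convex. For $\alpha>1$, failure on a set of positive measure already occurs in smooth convex biobjective problems.

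EXAMPLE 4.1. Let $\alpha>1$, $C=\mathbb R^2_+$, $e=(1,1)$, $K=\mathbb R_+$ and $k^0=1$. Let $N\subset(0,1)$ be compact and nowhere dense, with positive measure. Choose $\chi\in C^\infty(\mathbb R)$ with zero set $N$ and $|\chi|,|\chi'|,|\chi''|\le1/2$. On $X_1=[0,1]^2$, put
$$f_1(s,x)=(2-s)^2+\chi(s)^2(1-x)^2,\qquad f_2(s,x)=x,\qquad g(s,x)=s.$$
The Hessian of $f_1$ has a positive first diagonal entry, and its determinant is
$$4\chi^2\big[1+(\chi\chi''-3\chi'^2)(1-x)^2\big]\ge0.$$
So the problem is convex. Slater's condition holds at every positive level.

For $\theta\in N$, we have $E(\theta)=\{((2-\theta)^2,0)\}$. Take $s\in(\theta,1)\setminus N$ and
$$r=\frac{2(2-s)}{\alpha(s-\theta)^{\alpha-1}}.$$
Then $(s,1)$ is the unique minimizer of the first component of $F(\cdot,r,\theta)$, so it is an efficient solution. As $s\downarrow\theta$ outside $N$, we have $r\to\infty$, and the penalized values tend to $((2-\theta)^2,1)$. Hence $N\subset\Sigma$.

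*Remark 4.1.* The convergence in Theorem 3.3 can hold when the penalty is exact at no level. Take the cones of Example 4.1 and $\alpha=1$, so that (V) holds. Apply Lemma 3.2 to the pairs
$$(t_j,y_j)=(i2^{-q},\ q2^{-q}e),\qquad 1\le i\le2^q,\quad q\ge q_0.$$
Their total volume is a constant multiple of $\sum_{q\ge q_0}q^22^{-q}$, so the lemma applies for large $q_0$. Let $X_1$ be the closure of $\{(0,0)\}\cup\{(a_j,t_j):j\ge1\}$, and let $f,g$ be the projections.

Given $\theta\in[0,1)$ and $r>0$, choose $q>r$ with $q\ge q_0$, and a pair of order $q$ with $0<t_j-\theta\le2^{-q}$. The penalized value $y$ of $(a_j,t_j)$ satisfies $\xi(y-w_j)<s_j$, and so does any efficient penalized value below it. By (5), no feasible value satisfies this inequality. Thus $E_r(\theta)\ne E(\theta)$ for all $r$ and $\theta$. Nevertheless, $E_r(\theta)\to\operatorname{cl}E(\theta)$ for almost every $\theta$.

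## References

1. Bárány, I. and Larman, D.G. (1988), Convex bodies, economic cap coverings, random polytopes, *Mathematika* 35, 274–291.
2. Bartoszyński, T. (1988), On covering of real line by null sets, *Pacific Journal of Mathematics* 131, 1–12.
3. Bolte, J., Hochart, A. and Pauwels, E. (2018), Qualification conditions in semialgebraic programming, *SIAM Journal on Optimization* 28, 1867–1891.
4. Bonnesen, T. and Fenchel, W. (1987), *Theory of Convex Bodies*, BCS Associates, Moscow, Idaho.
5. Clarke, F.H. (1983), *Optimization and Nonsmooth Analysis*, John Wiley & Sons, New York.
6. Corley, H.W. (1980), An existence result for maximizations with respect to cones, *Journal of Optimization Theory and Applications* 31, 277–281.
7. Ewald, G., Larman, D.G. and Rogers, C.A. (1970), The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika* 17, 1–20.
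8. Fort, M.K. (1951), Points of continuity of semi-continuous functions, *Publicationes Mathematicae Debrecen* 2, 100–102.
9. Fukuda, E.H., Graña Drummond, L.M. and Raupp, F.M.P. (2016), An external penalty-type method for multicriteria, *TOP* 24, 493–513.
10. Huang, X.X., Teo, K.L. and Yang, X.Q. (2006), Calmness and exact penalization in vector optimization with cone constraints, *Computational Optimization and Applications* 35, 47–67.
11. Huang, X.X., Yang, X.Q. and Teo, K.L. (2006), Convergence analysis of a class of penalty methods for vector optimization problems with cone constraints, *Journal of Global Optimization* 36, 637–652.
12. Lindenstrauss, J. and Tzafriri, L. (1979), *Classical Banach Spaces II*, Springer, Berlin.
13. Lucchetti, R.E. and Miglierina, E. (2004), Stability for convex vector optimization problems, *Optimization* 53, 517–528.
14. Miglierina, E. and Molho, E. (2005), Convergence of minimal sets in convex vector optimization, *SIAM Journal on Optimization* 15, 513–526.
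15. Rockafellar, R.T. and Wets, R.J.-B. (1998), *Variational Analysis*, Springer, Berlin.
16. Spingarn, J.E. and Rockafellar, R.T. (1979), The generic nature of optimality conditions in nonlinear programming, *Mathematics of Operations Research* 4, 425–430.
17. Vinberg, E.B. (1963), The theory of convex homogeneous cones, *Transactions of the Moscow Mathematical Society* 12, 340–403.
18. White, D.J. (1984), Multiobjective programming and penalty functions, *Journal of Optimization Theory and Applications* 43, 583–599.
19. Ye, J.J. (2012), The exact penalty principle, *Nonlinear Analysis* 75, 1642–1654.
20. Zitzler, E. and Thiele, L. (1999), Multiobjective evolutionary algorithms: a comparative case study and the strength Pareto approach, *IEEE Transactions on Evolutionary Computation* 3, 257–271.
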